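\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\Var}{Var}

\title{An elementary proof of the limit theorems\\
for changepoint tests based on records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changepoint tests based on records are calibrated by two limit theorems: the
standardized number of records converges to a Wiener process, and the associated
CUSUM statistic converges to the Kolmogorov distribution. We prove both without
assuming any functional limit theorem. Since the number of records never
decreases, its path is controlled by its values on a grid, and this grid can be
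taken so coarse that the count in each cell is nearly normal. The one-dimensional
central limit theorem and Kolmogorov's inequality then suffice. Neither a
tightness argument nor a Skorokhod embedding is needed. The statistics that
combine upper and lower records are also covered.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A series breaks an upper record each time it rises above its past maximum, and a
lower record each time it falls below its past minimum. For independent and
identically distributed (IID) continuous random variables (RVs), the law of the
times of these events is the same for every parent distribution
\citep{renyi1962,arnold1998}. \citet{castillo2022} used this fact to construct
distribution-free changepoint tests of cumulative sum (CUSUM) type. The main
result of that paper, its Theorem~2.1, is the weak convergence of the
standardized record path to a Wiener process. Its Theorem~2.2, the Kolmogorov
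limit of the test statistic, follows from it.

The proof given there checks Lindeberg's condition and quotes the functional
central limit theorem for triangular arrays \citep{prokhorov1956,gikhman1969}.
The work therefore lies in the quoted theorem. It is usually proved either
through finite-dimensional distributions and tightness \citep{billingsley1968},
or by embedding the partial sums in a Wiener process at stopping times
\citep{skorokhod1965}. A closely related limit theorem holds for the cycles of
random permutations \citep{delaurentis1985}. Its simpler proofs
\citep{donnelly1991,arratia1992} proceed by comparison with a Poisson process,
and so they also end with an appeal to a functional limit theorem.

Our purpose is to give a short proof with no such appeal. If $\sigma^2$ is the
variance of the total number of records, we cut the series into blocks whose
counts have variance about $b$, where $1\ll b\ll\sigma$. Because $b\gg1$, each
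block count is close to a normal RV. Because $b\ll\sigma$ and a count cannot
decrease, the interior of the blocks needs no probability estimate at all.

Both devices are classical. Coupling block sums to normal RVs by their quantiles,
and adding up the errors with a maximal inequality, is a standard method for
invariance principles \citep[see][]{major1978,major1979}, and \citet{simons1978}
also prove a weak invariance principle by quantiles. Trapping a monotone function
between its grid values is the Glivenko--Cantelli argument; it is applied on fine
grids to empirical processes by \citet[Section~22]{billingsley1968} and
\citet{marckert2008}. What we contribute is the observation that, for records,
one choice of blocks serves both devices, so that together they give the whole
theorem.

Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:conc} compares
it with the earlier ones. The extension to both tails is verified in
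Appendix~\ref{app:both}.

\section{A proof based on the monotonicity of the number of records}
\label{sec:proof}

Throughout, $X_1,\ldots,X_T$ are IID continuous RVs, with $T\ge2$. Let
$R_t=\#\{k\le t: X_k\ge X_t\}$ be the rank of $X_t$ on arrival. The upper and
lower record indicators are, almost surely, $I_t=\mathbf 1_{\{R_t=1\}}$ and
$I_t^L=\mathbf 1_{\{R_t=t\}}$. We recall their law, with its usual proof
\citep{renyi1962}.

\begin{lemma}\label{lem:ranks}
The ranks $R_1,\ldots,R_T$ are independent, and $R_t$ is uniform on
$\{1,\ldots,t\}$. Hence each of the sequences $(I_t)$ and $(I_t^L)$ consists of
independent Bernoulli RVs with means $p_t=1/t$.
\end{lemma}

\begin{proof}
Ties have probability zero, and the $T!$ orderings of the sample are equally
likely. Inserting the observations one at a time shows that the orderings
correspond bijectively to the values of $(R_1,\ldots,R_T)$ in
$\prod_{t=1}^T\{1,\ldots,t\}$. This vector is therefore uniform on the product.
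\end{proof}

Put
\[
\sigma_t^2=\sum_{k=1}^t p_k(1-p_k),\qquad \sigma=\sigma_T,\qquad
\nu_t=\sigma_t^2/\sigma^2 .
\]
Then $0=\nu_1<\cdots<\nu_T=1$, and $\sigma\to\infty$ as $T\to\infty$. The record
path $W_T$ is the function on $[0,1]$ that is linear on each $[\nu_{t-1},\nu_t]$
and satisfies
\begin{equation}\label{eq:path}
W_T(\nu_t)=\frac1\sigma\sum_{k=1}^t(I_k-p_k),\qquad t=1,\ldots,T.
\end{equation}
For $f\in\mathcal C[0,1]$ we write $\|f\|=\sup_\nu|f(\nu)|$ and
$w(f,\delta)=\sup_{|\nu-\nu'|\le\delta}|f(\nu)-f(\nu')|$. The standard normal
distribution function is $\Phi$.

We use three textbook facts. The first is that a standard Wiener process $W$ with
continuous paths exists. The second is L\'evy's continuity theorem on the line:
if characteristic functions converge pointwise to $e^{-\theta^2/2}$, the
distribution functions converge pointwise to $\Phi$. The third is Kolmogorov's
inequality: for independent centered RVs $Y_1,\ldots,Y_m$ and $\eta>0$,
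\[
P\Big(\max_{j\le m}|Y_1+\cdots+Y_j|>\eta\Big)\le\eta^{-2}\sum_{j=1}^m E(Y_j^2).
\]

\subsection{Coupling on a grid}
\label{sec:grid}

The next lemma is the one-dimensional central limit theorem in its known
mean-square form \citep[cf.][]{mallows1972}.

\begin{lemma}\label{lem:clt}
For each $n$, let $D_n$ be a finite sum of independent centered RVs with values
in $[-1,1]$, and suppose that $v_n=\Var(D_n)\to\infty$. Let $Z$ be standard
normal, and let $Q_n$ be a nondecreasing function such that $Q_n(Z)$ has the law
of $D_n/\sqrt{v_n}$. Then $E(Q_n(Z)-Z)^2\to0$.
\end{lemma}

\begin{proof}
Fix $\theta$. By Taylor's formula, the characteristic function of a summand of
variance $a$, evaluated at $\theta/\sqrt{v_n}$, is
$e^{-\theta^2a/(2v_n)}+O(av_n^{-3/2})$, with a constant depending only on
$\theta$. For factors of modulus at most $1$ the errors add, so the product is
$e^{-\theta^2/2}+O(v_n^{-1/2})$. Thus the distribution function $F_n$ of $Q_n(Z)$
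converges to $\Phi$.

Fix $z$ and $\eta>0$. By monotonicity, $Q_n(z)>z+\eta$ implies
$F_n(z+\eta)\le\Phi(z)$, and $Q_n(z)<z-\eta$ implies $F_n(z-\eta)\ge\Phi(z)$.
Both conclusions are false for large $n$, so $Q_n(z)\to z$. Since
$E\,Q_n(Z)^2=E\,Z^2=1$, Fatou's lemma gives
\[
\limsup_n E(Q_n(Z)-Z)^2=4-\liminf_n E(Q_n(Z)+Z)^2\le4-E(2Z)^2=0.\qedhere
\]
\end{proof}

We use $m=\lceil\sigma^{3/2}\rceil$ blocks; all that matters is that
\begin{equation}\label{eq:m}
\sigma^2/m\to\infty\qquad\text{and}\qquad\sigma/m\to0.
\end{equation}
Let $T$ be so large that $\sigma^2\ge2m$. For $j=0,\ldots,m$, let $t_j$ be the
first $t$ with $\nu_t\ge j/m$, and set $u_j=\nu_{t_j}$. Then $u_0=0$ and $u_m=1$.
Consecutive $\nu_t$ differ by at most $\sigma^{-2}\le1/(2m)$, so the lengths
$h_j=u_j-u_{j-1}$ satisfy
\begin{equation}\label{eq:h}
\frac1{2m}\le h_j\le\frac2m,\qquad j=1,\ldots,m.
\end{equation}

We now generate the record indicators from $W$. The RVs
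\[
Z_j=\frac{W(u_j)-W(u_{j-1})}{\sqrt{h_j}},\qquad j=1,\ldots,m,
\]
are independent and standard normal. List the finitely many possible values of
the $j$-th block $(I_t:t_{j-1}<t\le t_j)$ in nondecreasing order of their sum.
Cut the real line, from left to right, into intervals whose standard normal
measures are the probabilities of these values. Give the block the value whose
interval contains $Z_j$.

The blocks so defined are independent and each has the correct law. By
Lemma~\ref{lem:ranks}, together with $I_1=1$ they form a copy of
$(I_1,\ldots,I_T)$. As only the law of $W_T$ concerns us, we compute $W_T$ from
this copy. Then
\[
W_T(u_j)-W_T(u_{j-1})=\sqrt{h_j}\,Q_{Tj}(Z_j),
\]
where $Q_{Tj}$ is nondecreasing and $Q_{Tj}(Z_j)$ is the standardized number of
records in block $j$. Before standardization, that number has variance
$\sigma^2h_j\ge\sigma^2/(2m)\to\infty$. Lemma~\ref{lem:clt}, applied to a block
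attaining the maximum for each $T$, yields
\[
\varepsilon_T=\max_{1\le j\le m}E\big(Q_{Tj}(Z_j)-Z_j\big)^2\longrightarrow0.
\]
The increments $\sqrt{h_j}\,(Q_{Tj}(Z_j)-Z_j)$ of $W_T-W$ are independent and
centered, and their variances add up to at most
$\varepsilon_T\sum_jh_j=\varepsilon_T$. By Kolmogorov's inequality, the grid
error $\Delta_T=\max_{0\le j\le m}|W_T(u_j)-W(u_j)|$ satisfies
\begin{equation}\label{eq:grid}
P(\Delta_T>\eta)\le\varepsilon_T/\eta^2\longrightarrow0
\qquad\text{for every }\eta>0.
\end{equation}

\subsection{Asymptotic results}
\label{sec:limit}

The passage from the grid to the whole interval is deterministic.

\begin{theorem}\label{thm:W}
For IID continuous observations, the path $W_T$ in \eqref{eq:path} converges in
distribution in $(\mathcal C[0,1],\|\cdot\|)$ to a standard Wiener process as
$T\to\infty$.
\end{theorem}

\begin{proof}
For $t\ge2$ we have $I_t\ge0$ and $p_t\le1/2$, so the slope of $W_T$ on
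$[\nu_{t-1},\nu_t]$ is
\begin{equation}\label{eq:slope}
\sigma\,\frac{I_t-p_t}{p_t(1-p_t)}\ge-\frac{\sigma}{1-p_t}\ge-2\sigma.
\end{equation}
By \eqref{eq:h}, every $\nu\in[u_{j-1},u_j]$ therefore satisfies
\[
W_T(u_{j-1})-4\sigma/m\le W_T(\nu)\le W_T(u_j)+4\sigma/m.
\]
Both $W_T(u_{j-1})$ and $W_T(u_j)$ are within $\Delta_T+w(W,2/m)$ of $W(\nu)$.
Hence
\begin{equation}\label{eq:main}
\|W_T-W\|\le\Delta_T+w(W,2/m)+4\sigma/m.
\end{equation}
The three terms tend to $0$ in probability, by \eqref{eq:grid}, by the uniform
continuity of $W$ on $[0,1]$, and by \eqref{eq:m}, respectively. So our copies of
$W_T$ converge to $W$ in probability, and hence in distribution.
\end{proof}

The changepoint statistic is $K_T=\max_{1\le t\le T}|B_T(\nu_t)|$, with
$B_T(\nu)=W_T(\nu)-\nu W_T(1)$. The process $B(\nu)=W(\nu)-\nu W(1)$ is a
standard Brownian bridge, and the law of $\|B\|$ is the Kolmogorov distribution.

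\begin{theorem}\label{thm:K}
For IID continuous observations, $K_T$ converges in distribution to $\|B\|$ as
$T\to\infty$.
\end{theorem}

\begin{proof}
Since $B_T$ is linear between consecutive $\nu_t$, we have $K_T=\|B_T\|$. Thus
$\big|K_T-\|B\|\big|\le2\|W_T-W\|$, which tends to $0$ in probability.
\end{proof}

\subsection{Results for both tails}

By Lemma~\ref{lem:ranks}, the two theorems hold equally for lower records.
\citet{castillo2022} also uses them for $d_t=I_t-I_t^L$ and $s_t=I_t+I_t^L$.
These cases need only small changes, which are given in Appendix~\ref{app:both}.

\begin{proposition}\label{prop:both}
Let $(y_t)$ be $(d_t)$ or $(s_t)$. Theorems~\ref{thm:W} and~\ref{thm:K} remain
true when $I_k-p_k$ in \eqref{eq:path} is replaced by $y_k-E(y_k)$ and
$\sigma_t^2$ by $\sum_{k=1}^t\Var(y_k)$.
\end{proposition}

\section{Discussion and conclusions}
\label{sec:conc}

Theorems~\ref{thm:W} and~\ref{thm:K} are those of \citet{castillo2022}, with the
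same hypotheses, normalization and topology. A citation of the functional central
limit theorem naturally takes less space than a proof, so the comparison should
be made with the arguments behind such a citation.

\begin{enumerate}
\item The tightness proof identifies the finite-dimensional limits, estimates the
oscillation of $W_T$ uniformly in $T$, and applies a weak convergence criterion
in $\mathcal C[0,1]$. Kolmogorov's inequality alone does not give the oscillation
estimate, since its bounds over the cells of a grid add up to $\eta^{-2}$
whatever the mesh. Here none of these three steps occurs. The inequality is
applied once, to $W_T-W$, whose variance on the grid is already small.

\item The Skorokhod embedding proof is short once its tools are available. These
are the strong Markov property of $W$, optional stopping in continuous time, and
moment bounds leading to a law of large numbers for the stopping times. Here $W$
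is read only at deterministic times, and nothing beyond its definition is used.

\item Comparison with a Poisson process leaves the functional limit theorem for
that process still to be proved.

\item Block coupling for general summands is the closest argument to ours. It
requires a further probability estimate for the largest fluctuation inside the
blocks. Here that step is replaced by the one-line inequality \eqref{eq:slope}.
\end{enumerate}

The simplification comes from using the fact that records are counted. It does
not extend to all Lindeberg arrays, which need not satisfy a bound like
\eqref{eq:slope}, and as written it gives no rate of convergence. It does apply
unchanged to any independent Bernoulli sequence whose means lie in $(0,1/2]$ and
have a divergent sum.

\appendix
\section{Appendix: Proof of Proposition~\ref{prop:both}}
\label{app:both}

\begin{proof}
Let $\sigma$, $\nu_t$, $m$ and $W_T$ now be defined from $(y_t)$. The RVs
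$y_t-E(y_t)$ are independent, since $y_t$ is a function of $R_t$, and they take
values in $[-1,1]$. Moreover, $y_1$ is constant, and for $t\ge2$,
\[
\Var(d_t)=\frac2t,\qquad\Var(s_t)=\frac2t\Big(1-\frac2t\Big),
\]
so $\sigma\to\infty$. Carry out the construction of Section~\ref{sec:grid} with
the blocks $(R_t:t_{j-1}<t\le t_j)$, listing their values in nondecreasing order
of the sum of the $y_t$. This produces a copy of the ranks, and \eqref{eq:grid}
holds with the same proof. It remains to show that $\|W_T-W\|\to0$ in
probability, from which both theorems follow as before.

For $y_t=s_t$, the constant $s_2=1$ contributes nothing to the path. For $t\ge3$,
$s_t$ is Bernoulli with mean $2/t\le2/3$. As in \eqref{eq:slope}, all slopes are
at least $-3\sigma$, so \eqref{eq:main} holds with $6\sigma/m$ as its last term.

For $y_t=d_t$, let $U_T$ and $L_T$ be the upper and lower record paths
\eqref{eq:path} computed from our copy of the ranks, with their common scale
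$\tilde\sigma$ and nodes $\tilde\nu_t$. Then
\[
W_T(\nu_t)=\frac{\tilde\sigma}{\sigma}
\big(U_T(\tilde\nu_t)-L_T(\tilde\nu_t)\big).
\]
From $\frac14\Var(d_t)\le\Var(I_t)\le\frac12\Var(d_t)$ we get
$\tilde\sigma\le\sigma$ and
$\tilde\nu_{t_j}-\tilde\nu_{t_{j-1}}\le2h_j\le4/m$. Thus
\[
|W_T(\nu)-W_T(u_{j-1})|\le w(U_T,4/m)+w(L_T,4/m)
\]
at every node $\nu=\nu_t$ in $[u_{j-1},u_j]$, and by linearity throughout that
interval. Consequently,
\[
\|W_T-W\|\le\Delta_T+w(W,2/m)+w(U_T,4/m)+w(L_T,4/m).
\]
The first two terms tend to $0$ in probability as before. By the proof of
Theorem~\ref{thm:W}, there are paths $V_T$, with the common law of $U_T$ and
$L_T$, such that $\|V_T-W\|\to0$ in probability. Each of the last two terms has
the law of $w(V_T,4/m)$, which is at most $2\|V_T-W\|+w(W,4/m)$ and so also tends
to $0$ in probability.
\end{proof}

\end{document}
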